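# Aspiration Learning in Symmetric Games with a Fair Optimum: Cooperation Uniformly in Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Groups of $n$ players play a finite symmetric game under a win–stay, lose–shift rule with tremble probability $\varepsilon$. The groups form a connected network, and a player aspires to the average payoff in her own and the adjacent groups. Suppose that some joint payoff maximizer pays all players equally and that there are more than $n$ groups. Then the long-run probability that a given group fails to play such a maximizer is at most $C\varepsilon$. For a given game and rule, one constant $C$ serves for all regular networks, whatever their size and degree. This includes the case in which aspirations equal the population average. The equal-payoff hypothesis is necessary, and the bound on the number of groups and the order $\varepsilon$ are sharp.

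JEL classification numbers: C72, C73, L13.

## 1 Introduction

Whether a payoff counts as a success depends on what other people earn. When the comparison extends beyond a player's direct opponents, a group that does well makes other groups restless, and this can move a whole population toward cooperation. It is natural to ask in which games this happens, and whether it still happens in a population so large that somebody makes a mistake in every period.

Dixon (2000) obtains collusion in a continuum of duopolies that aspire to the average profit, provided a positive mass of them colludes initially. Oechssler (2001) treats finitely many groups of $n$ players who tremble with probability $\varepsilon$. He assumes that the joint payoff can be raised by a unilateral deviation at every profile except one symmetric profile, and shows that this profile is selected as $\varepsilon\to0$ with the population held fixed. Cui, Zhai and Liu (2009) let aspirations depend on the locations that a player can observe. For a large class of games and observation structures they find that the efficient symmetric outcome is stochastically stable. Their trembles affect aspirations rather than actions, so theirs is a different process, and their selection result also concerns vanishing noise.[^1]

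This note strengthens Oechssler's theorem in three ways.

First, the condition on unilateral deviations is removed. With more than $n$ groups, play is efficient in the limit if and only if some joint payoff maximizer pays all players equally. More generally, $d+1$ groups suffice in such a game if $d$ players can improve on every inefficient profile with equal payoffs. Oechssler's games have $d=1$, and the bound is sharp for every $d\ge2$.

Second, the limit statement is replaced by an estimate at fixed noise. Each group fails to cooperate with stationary probability at most $C\varepsilon$, where $C$ does not depend on the number of groups. The order in which noise vanishes and the population grows is therefore irrelevant to the share of cooperating groups.

Third, the estimate holds with the same constant on all connected regular networks of comparisons. It is also uniform over connected networks whose largest neighborhood is bounded in size by a fixed power of the smallest.[^2]

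Counting trembles does not give such an estimate, because the constants it neglects depend on the population. For large neighborhoods the proof instead runs about $1/\varepsilon$ copies of the process together, in such a way that bad luck in one copy forces good luck in all the others. A given group can then be stuck in only a bounded number of copies at once.

Thus, within these classes of games and networks, it matters little in the long run which other groups serve as the standard of comparison. The number of groups can be decisive, however. A Bertrand oligopoly with $n$ firms per market selects the highest price of a suitable grid if there are more than $n$ markets, and the lowest if there are fewer.

[^1]: Marden, Young and Pao (2014) obtain efficiency in the vanishing-noise limit for games that need not be symmetric, using a learning rule designed for that purpose.

[^2]: For noisy best responses in two-strategy games, Sandholm (2010) studies the order of limits, and Kreindler and Young (2014) bound waiting times uniformly over networks. The present note concerns the stationary distribution and makes no claim about waiting times.

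## 2 Aspiration learning

A symmetric game has $n\ge2$ players, a finite action set $A$ with $|A|\ge2$, and payoffs $\Pi_i(a)$ for $a\in A^n$. Symmetry is used only through the fact that players in a group who choose the same action earn the same payoff. Write $\Pi=\sum_i\Pi_i$ for the joint payoff, $w=\Pi/n$, and $w^*=\max w$.

The game is played in periods $t=0,1,\dots$ by $k\ge2$ fixed groups, which are the vertices of a connected undirected graph. The neighborhood $N(x)$ consists of group $x$ and the groups adjacent to it. Let $D\ge2$ and $\Delta$ be the smallest and largest values of $|N(x)|$. For a function $h$ on the groups, $Wh(x)$ denotes its average over $N(x)$.

A member of $x$ is *satisfied* if her payoff is at least the current average payoff in $N(x)$. In that case she repeats her action with probability $1-\varepsilon$, and with probability $\varepsilon$ she trembles and draws an action from a fixed distribution. An unsatisfied player always draws her next action from a fixed distribution. These distributions may differ, also across players, but give each action probability at least $p>0$. All draws are independent. For $0<\varepsilon<1$ every transition has positive probability, so there is a unique stationary distribution $\mu_\varepsilon$. The complete graph gives Oechssler's model.

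Call a profile *fair* if all $n$ payoffs are equal, *efficient* if it maximizes $\Pi$, and *cooperative* if it is both. The *depth* of the game is the least integer $d\ge1$ such that, at every fair inefficient profile, $\Pi$ can be raised by changing at most $d$ actions. Clearly $d\le n$.

Oechssler's condition implies that there is a unique cooperative profile and that $d=1$. Many familiar games have a cooperative profile but violate his condition. In a prisoner's dilemma it is enough that mutual cooperation be efficient, even if one-sided cooperation yields a lower joint payoff than mutual defection. Stag hunts, minimum effort games and Cournot oligopolies are covered whenever some symmetric profile is efficient, with no concavity requirement.

**Proposition 1** *Consider a game of depth $d$ that has a cooperative profile, and let $r\ge1$. There is a constant $C$, depending only on the game, $p$ and $r$, with the following property. On every connected network with $k>d$ groups and $\Delta\le D^r$, for every group $x$ and every $\varepsilon\in(0,1)$,*

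$$\mu_\varepsilon(x\text{ does not play a cooperative profile})\le C\varepsilon. \tag{1}$$

Regular networks, including complete ones, have $r=1$. Every connected network satisfies $\Delta\le D^r$ for some $r$. Hence on any fixed connected network with $k>d$, the limit distribution for $\varepsilon\to0$ has all groups cooperating. I do not know whether $C$ can be chosen independently of $r$.

**Proof.** Steps 1 and 2 reduce (1) to a bound on long spells without cooperation. Step 3 proves that bound when neighborhoods are small, and Steps 4 to 6 prove it when they are large.

Positive constants $c,C,C'$ depend only on the game, $p$ and $r$, and may change from line to line. It suffices to treat $\varepsilon$ below a threshold that depends on the same data. Rescale payoffs to lie in $[0,1]$, fix a cooperative profile $a^c$, and assume that some profile is not cooperative. Put

$$\ell=\log(1/\varepsilon),\qquad \tau=\lfloor\varepsilon^{-1/2}\rfloor,\qquad \theta=\ell^{-2},\qquad \eta=\varepsilon^{n+2}.$$

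**Step 1: Repairs.** A group is *active* if one of its members is unsatisfied. Aspirations never exceed $w^*$, so a cooperating group is inactive.

Fix a *repair* for each non-cooperative profile. If the profile is fair, the repair replaces it by $a^c$. Otherwise, all users of one lowest-paid action switch to one other action already in use.[^3] This second kind of repair reduces the number of actions in use, and a profile with only one action is fair. So at most $n$ successive repairs lead to a cooperative profile. In an active group all lowest-paid players are unsatisfied, and other unsatisfied players may redraw their current actions. Absent trembles, the repair therefore has probability at least $p^n$.

It will help to generate the process as follows. In each period every player tosses a coin that shows heads with probability $\varepsilon$. Satisfied players tremble on heads, and unsatisfied players ignore the coin. A group is *shaken* if one of its coins shows heads.

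- A shaken group obtains its new profile, with the appropriate conditional law, from a uniform variable on $[0,1]$ attached to that group and period. When all $n$ coins show heads, we let values up to $p^n$ produce $a^c$.
- An unshaken active group obtains its new profile from the next unused entry of its own *list* of independent uniform variables. We let entries up to $p^n$, called *successes*, produce the repair.
- An unshaken inactive group does not move.

A group that uses $n$ consecutive successes without being shaken is cooperative, and it remains so until it is next shaken. Therefore, given the past and all coins, the expected number of periods in which a group is active before it is next shaken is at most $m=1+np^{-n^2}$. Groups are shaken at rate at most $n\varepsilon$, so

$$\mu_\varepsilon(x\text{ is active})\le mn\varepsilon. \tag{2}$$

[^3]: Letting unsatisfied players copy others in a symmetric game is also the device behind the satisficing paths of Yongacoglu, Arslan and Yüksel (2021).

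**Step 2: Reduction to long spells.** Define the *loss* of a profile by

$$g(a)=\bigl(w^*-\min_i\Pi_i(a)\bigr)^2\in[0,1].$$

It vanishes exactly at cooperative profiles. Let $g_{\min}$ be its least positive value, and let $g_x$ be the current loss of group $x$.

Groups $y$ and $z$, possibly identical, *agree* if all their members earn one and the same payoff. Let $\delta_x$ be the fraction of pairs in $N(x)\times N(x)$ that do not agree, and let $I_x$ be the indicator that $x$ is active. There is a constant $c_0\in(0,1]$ such that, in every state,

$$g_x+c_0\delta_x\le Wg(x)+I_x. \tag{3}$$

To see this, put $f=w^*-w$, so that $0\le f\le\sqrt g$. The quantity $(g_y+g_z)/2-f_yf_z$ is nonnegative. It is zero only if $g_y=g_z=f_y^2=f_z^2$, in which case $y$ and $z$ agree. It takes finitely many values, so it is at least some $c_0\in(0,1]$ when they disagree. Averaging over pairs gives $c_0\delta_x\le Wg(x)-(Wf(x))^2$. If $x$ is inactive, then $g_x\le(Wf(x))^2$. If it is active, then $g_x\le1=I_x$. This proves (3).

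I claim that (1) follows if, in the stationary process, every group $y$ satisfies

$$P(y\text{ is non-cooperative in all of the periods }1,\dots,\tau)\le C\varepsilon. \tag{4}$$

A group that is non-cooperative in period $\tau$ has either been so throughout these periods or been shaken during them. The coins of distinct groups $y,z$ are independent. Hence both are non-cooperative in period $\tau$ with probability at most $2C\varepsilon+(n\tau\varepsilon)^2\le C'\varepsilon$.

A cooperative group never agrees with a non-cooperative one, so $y$ and $z$ disagree with probability at least $Eg_y-C'\varepsilon$. Since $|N(x)|\ge2$, it follows that $E\delta_x\ge\frac12E\,Wg(x)-C'\varepsilon$. Now (2) and (3) give

$$Eg_x\le(1-c_0/2)\,E\,Wg(x)+C\varepsilon.$$

Taking the maximum over $x$ yields $\max_xEg_x\le2C\varepsilon/c_0$. Division by $g_{\min}$ gives (1).

**Step 3: Proof of (4) when $D\le\ell^4$.** Choose a connected set $U$ of $u=\min\{k,d+2\}$ groups containing the group in question. Let $B$ consist of the groups within distance $L=|A|^n$ of $U$. Put $T_0=\lceil4m|B|\rceil$ and $T=2T_0+2$. As $\Delta\le\ell^{4r}$, both $|B|$ and $T$ are at most $C\ell^C$.

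Call a period *quiet* if no group in $B$ is active. In a quiet period all players in $\bigcup_{y\in U}N(y)$ earn the same payoff. Indeed, suppose that $y\in U$ had a neighbor $y_1$ with larger loss. By (3), $y_1$ would have a neighbor $y_2$ with still larger loss. Continuing inside $B$ would produce $L+1$ different losses, which is impossible. So $Wg(y)\le g_y$, and (3) gives $\delta_y=0$. The assertion follows because $U$ is connected.

Start from any state in period $t$. With probability at least $1-n|B|T\varepsilon\ge3/4$, no group in $B$ is shaken in the next $T$ periods. Given this, Step 1 and Markov's inequality show that one of the periods $t,\dots,t+T_0-1$ is quiet with probability at least $3/4$. Consequently:

$(*)$ If some group in $U$ cooperates at $t$, then with probability at least $1/2$ all of $U$ cooperates throughout $t+T_0,\dots,t+T$.

From an arbitrary state, a first quiet period $s<t+T_0$ occurs with probability at least $1/2$. If the common payoff in $U$ is then $w^*$, apply $(*)$. Otherwise we adapt Oechssler's argument. Take adjacent groups $y,z\in U$. With probability at least $(p\varepsilon)^d/2$, at most $d$ members of $y$ tremble so as to raise its joint payoff, and nothing else in $B$ changes. All members of $z$ are then unsatisfied, so $z$ plays $a^c$ at $s+2$ with probability at least $p^n$. Now apply $(*)$ from period $s+2$.

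Let $Z_t$ count the non-cooperative groups in $U$, and put $\beta=nuT\varepsilon\le1/8$. Conditionally on the state at $t$, we have

$$P(Z_{t+T}=0)\ge\begin{cases}1/2&\text{if }Z_t<u,\\ c\varepsilon^d&\text{if }Z_t=u,\end{cases}\qquad P(Z_{t+T}\ge Z_t+j)\le\beta^j\quad(j\ge1).$$

The last bound holds because at least $j$ of $nuT$ coins must show heads.

Set $\varphi(0)=0$ and $\varphi(i)=(8\beta)^{1-i}$ for $i\ge1$. The expected change in $\varphi(Z)$ over $T$ periods is at most

- $\sum_{j\ge1}\beta^j\varphi(j)\le2\beta$, if $Z_t=0$;
- $\varphi(i)\bigl(-\frac12+\sum_{j\ge1}8^{-j}\bigr)\le-\frac14$, if $0<Z_t=i<u$;
- $-c\varepsilon^d\varphi(u)$, if $Z_t=u$.

In the stationary process the expected change is zero. Hence

$$P(0<Z_t<u)\le8\beta,\qquad P(Z_t=u)\le C\beta^u\varepsilon^{-d}.$$

If $k=d+1$, then $T\le C$ and both bounds are at most $C\varepsilon$, which proves (4). Otherwise $u=d+2$. The event in (4) then requires either that $Z_t=u$ for some $t\in\{1,\dots,\tau\}$, or that $0<Z_t<u$ for all these $t$. Its probability is at most

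$$C\tau\ell^C\varepsilon^2+2^{-\lfloor(\tau-1)/T\rfloor}\le\varepsilon.$$

**Step 4: A covering lemma.** From now on $D>\ell^4$, so $D$ is large and $\theta>D^{-1/2}$. A *$\rho$-sample* of a set contains each element independently with probability $\rho$. Say that a set of groups *serves* $x$ if it contains at least $\theta|N(x)|$ members of $N(x)$.

**Lemma** *Let $\rho\in(0,1)$ be bounded below by a positive constant, and let $\varepsilon$ be small enough. A $\rho$-sample $\Lambda$ and a $2\eta$-sample $Y$ of the groups can be coupled so that, with probability one, every group is served by $\Lambda$ or by $Y$.*

The proof uses two standard facts. A binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$ (Chernoff's bound). Increasing events of a sample are positively correlated (Harris, 1960). The device of adding an independent sample in order to control conditional probabilities is taken from Liggett, Schonmann and Stacey (1997).

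*Proof of the lemma.* For a set $K$ of groups, let $H(K)$ be the set of $x$ with at least half of $N(x)$ in $K$. Then $|H(K)|\le\Delta|K|$.

There is a set $K^\circ\subseteq K$ with $|K^\circ|\le5\theta|K|$ that serves all of $H(K)$. To find it, take a $4\theta$-sample of $K$, and add $N(x)\cap K$ for each $x\in H(K)$ that the sample does not serve. Since $\Delta\le D^r$ and $\theta>D^{-1/2}$, the expected size of the result is at most

$$4\theta|K|+\Delta^2|K|e^{-\theta D/4}\le5\theta|K|.$$

Fix one such $K^\circ$ for each $K$.

Call a group *poor* if $\Lambda$ does not serve it. Link two poor groups if their neighborhoods intersect, and call the resulting components *clusters*. Scan each cluster according to a fixed order of the groups. Select $x$ if at least half of $N(x)$ lies outside the neighborhoods of the groups already selected. The selected set $X$ is the *core* of the cluster.

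Put $K=\bigcup_{x\in X}N(x)$. The cluster is contained in $H(K)$, and $\sum_{x\in X}|N(x)|\le2|K|$. Therefore

$$|K|\ge D|X|/2,\qquad |\Lambda\cap K|\le2\theta|K|. \tag{5}$$

Every member of the cluster is within distance 2 of $X$. So $X$ is connected when groups at distance at most 6 are linked.

Let $\xi(\Lambda)$ be the union of the sets $K^\circ$ over all clusters. It serves every poor group. Let $Y_0$ be the union of $\xi(\Lambda)$ and an independent $\eta$-sample. Fix a group $y$ and an event $\mathcal E$ of positive probability that specifies, for some groups other than $y$, whether they belong to $Y_0$. It suffices to show that

$$P(y\in\xi(\Lambda)\mid\mathcal E)\le\eta. \tag{6}$$

For then $P(y\in Y_0\mid\mathcal E)\le2\eta$, and revealing the groups one at a time couples $Y_0$ with a $2\eta$-sample $Y\supseteq Y_0$.

Write $\psi(\Lambda)=P(\mathcal E\mid\Lambda)$. Fix a possible core $X$, with its set $K$. Let $\Gamma$ be an independent $\rho$-sample of $K$, and put $\Lambda'=\Lambda\cup\Gamma$. Let $\mathcal F$ be the event that $\Gamma$ serves all of $H(K)$. Since $\theta\le\rho/4$, the bounds of Chernoff and Harris give

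$$P(\mathcal F)\ge(1-e^{-\rho D/16})^{\Delta|K|}\ge e^{-\theta|K|}.$$

Suppose that $X$ is a core for $\Lambda$ and that $\mathcal F$ occurs. Passing to $\Lambda'$ removes the cluster of $X$ and creates no poor group. It leaves the other clusters intact, since their neighborhoods miss $K$. Thus $\xi(\Lambda)=\xi(\Lambda')\cup K^\circ$. Adding one element to $\xi$ multiplies the conditional probability of $\mathcal E$ by at most $1/\eta$. Hence $\psi(\Lambda)\le\eta^{-5\theta|K|}\psi(\Lambda')$.

Next, for any set $J$, summing over the possible values $J_0$ of $\Lambda\cap K$ gives

$$P\bigl(|\Lambda\cap K|\le2\theta|K|,\ \Lambda'=J\bigr)=P(\Lambda=J)\sum_{J_0\subseteq J\cap K,\ |J_0|\le2\theta|K|}(1-\rho)^{|K|-|J_0|}.$$

The sum is at most $\exp\{|K|(\mathrm{ent}(2\theta)-\rho(1-2\theta))\}$, where $\mathrm{ent}(s)=-s\log s-(1-s)\log(1-s)$. Using (5), we obtain

$$\begin{aligned}P(X\text{ is a core},\ \mathcal E)\,P(\mathcal F)&\le\eta^{-5\theta|K|}\,E\bigl[\mathbf 1\{|\Lambda\cap K|\le2\theta|K|\}\,\psi(\Lambda')\bigr]\\&\le\eta^{-5\theta|K|}\,e^{|K|(\mathrm{ent}(2\theta)-\rho(1-2\theta))}\,P(\mathcal E).\end{aligned}$$

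As $\varepsilon\to0$, both $\theta$ and $\theta\log(1/\eta)$ tend to zero. For small $\varepsilon$, therefore,

$$P(X\text{ is a core}\mid\mathcal E)\le e^{-\rho|K|/2}\le e^{-\rho D|X|/4}.$$

If $y\in\xi(\Lambda)$, some core meets $N(y)$. At most $\Delta^{12j}$ possible cores of size $j$ contain a given group, as one sees by walking around a spanning tree in steps of distance at most 6. So the left side of (6) is at most

$$\Delta\sum_{j\ge1}\bigl(\Delta^{12}e^{-\rho D/4}\bigr)^j.$$

This is at most $\eta$, because $\Delta\le D^r$ and $D>\ell^4$. The lemma is proved.

**Step 5: Coupling many copies.** Divide the periods $1,2,\dots$ into blocks $b=1,2,\dots$ of length $\tau$. Give each group a fresh list of $\tau$ entries in each block, which does not change the law of the process. A group's *packet* for a block consists of this list and of the coins and uniform variables that govern its moves into the periods of the block. Packets are independent and identically distributed. They fall into four types.

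- *Seed.* All $n$ coins show heads in the first period, the attached uniform variable is at most $p^n$, and no later coin shows heads. The group then cooperates throughout the block. This type has probability $\pi_1$, with $(p\varepsilon)^n/2\le\pi_1\le\varepsilon^n$.
- *Orderly.* No coin shows heads, and the first $n$ list entries are successes. Every move of the group in the block is then a repair. This type has probability $\pi_2$, with $p^{n^2}/2\le\pi_2\le1/16$.
- *Wild.* The packet is of neither type above, and it has either more than $4n+8$ heads or a stretch of $\lceil\ell^2\rceil$ list entries containing no run of $n$ successes. This type has probability
$$\pi_3\le(n\tau\varepsilon)^{4n+9}+\tau(1-p^{n^2})^{\lfloor\ell^2/n\rfloor}\le\eta^2/2.$$
- *Ordinary.* All remaining packets.

By Step 1, a group whose packet is not wild is active in at most $C\ell^2$ periods of the block, whatever the other groups do. This is a fraction at most $\sigma=\varepsilon^{1/3}$ of the block.

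We construct $q=\lceil1/\varepsilon\rceil$ copies of the process. For each copy, group $x$ and block $b$, take independent bits $O_{x,b}$, $O'_{x,b}$ and $V_{x,b}$. The first two equal 1 with probability $\rho_0$, and the third with probability $v$, where

$$1-(1-\rho_0)^2=\frac{\pi_2}{1-\pi_1},\qquad v=\frac{\pi_3}{1-\pi_1-\pi_2}\le\eta^2.$$

Include bits $O'_{x,0}$ as well. Using the bits of copy $i$, define

$$\Lambda^i_b=\{x:O'_{x,b-1}=O_{x,b}=1\}.$$

These sets are independent $\rho_0^2$-samples, and $\rho_0\ge p^{n^2}/4$. Apply the lemma to each of them independently, obtaining sets $Y^i_b$.

Since $v\le\eta^2$, we can also arrange in each copy that $V_{x,b}\le V'_{x,b}V''_{x,b+1}$. Here all $V'$ and $V''$ are independent bits with mean $\eta$, independent of the bits $O,O'$ and the sets $Y$. Using the bits of copy $i$, put

$$G^i_b=Y^i_b\cup\{x:V'_{x,b}=1\text{ or }V''_{x,b}=1\}.$$

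The sets $G^i_b$ are independent samples of density at most $4\eta$. As $4q\eta\le\pi_1$, we can enlarge $\bigcup_{j\ne i}G^j_b$ by an independent sample to obtain a $\pi_1$-sample $\Sigma^i_b$.

In copy $i$ and block $b$, assign a type to the packet of $x$ by the first rule that applies: seed if $x\in\Sigma^i_b$; orderly if $O_{x,b}=1$ or $O'_{x,b}=1$; wild if $V_{x,b}=1$; ordinary otherwise. Given the types, draw all packets independently from the corresponding conditional laws.

For fixed $i$, the sets $\Sigma^i_b$ are independent of each other and of the bits of copy $i$. So the packets within each copy are independent and have the correct law, and each copy is a realization of the learning process. Start every copy with all groups at $a^c$, and let a fictitious block 0 consist of $\tau$ repetitions of this state. The coupling has three properties for every $b\ge1$.

(i) Let $z\in\Lambda^i_b$, let $t'$ lie in block $b-1$, and let $t$ lie in block $b$. If $z$ plays a fair profile at $t'$ in copy $i$, then $g_z(t)\le g_z(t')$ in that copy. Indeed, its packets in these blocks are seed or orderly, so it can only keep this profile or move to $a^c$.

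(ii) If $\Lambda^i_b$ does not serve $x$, then in every other copy at least a fraction $\theta$ of $N(x)$ cooperates throughout block $b$.

(iii) If $x$ has a wild packet in block $b-1$ or $b$ of copy $i$, then in every other copy $x$ cooperates throughout block $b$.

**Step 6: Few copies can fail together.** Put $q_0=\lceil2/g_{\min}\rceil$. Since $g$ takes finitely many values, there is a constant $\gamma\in(0,1]$ such that no sum of $q_0$ values of $g$ lies in $(1,1+\gamma)$. Put

$$M=1+\gamma/2,\qquad\lambda=\gamma/8,\qquad\kappa=c_0\lambda\theta.$$

Fix any $q_0$ of the copies, and let $S_x(t)$ be the sum of $g_x(t)$ over them. In this step $\delta_x(t)$ and $I_x(t)$ also denote sums over these copies. I claim that, with probability one,

$$\text{the average of }S_x(t)\text{ over any block is at most }M,\text{ for every }x. \tag{7}$$

This is true in block 0. Assume it for block $b-1$, and denote averages over that block by a bar. We first show that, for every $x$ and every $t$ in block $b$,

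$$WS(t)(x)\le M+\frac{\delta_x(t)+\bar\delta_x}{\theta}. \tag{8}$$

Suppose that $\Lambda^i_b$ serves $x$ in each of the $q_0$ copies. Fix one of them and a period $t'$ in block $b-1$. Draw $y$ uniformly from $N(x)$ and, independently, $z$ uniformly from $N(x)\cap\Lambda^i_b$. If $y$ and $z$ agree at both $t'$ and $t$, then (i) gives

$$g_y(t)=g_z(t)\le g_z(t')=g_y(t').$$

In each period the probability that they disagree is at most $1/\theta$ times this copy's contribution to $\delta_x$. Since losses lie in $[0,1]$, summing over the copies gives

$$WS(t)(x)\le WS(t')(x)+\frac{\delta_x(t)+\delta_x(t')}{\theta}.$$

Averaging over $t'$ and using the induction hypothesis gives (8).

Suppose instead that one of these sets $\Lambda^i_b$ does not serve $x$. Copy $i$ contributes at most 1 to $WS(t)(x)$. In each other copy, draw $z$ from the cooperating groups supplied by (ii). Then $g_y(t)=0$ unless $y$ and $z$ disagree. Thus $WS(t)(x)\le1+\delta_x(t)/\theta$, and (8) holds again.

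Now put $F_x(t)=S_x(t)+\lambda\bar S_x$. Call $x$ *exceptional* if it has a wild packet in block $b-1$ or $b$ in one of the $q_0$ copies. Let $R_x(t)=0$ for exceptional $x$, and $R_x(t)=I_x(t)+\bar I_x$ otherwise. The average of $R_x(t)$ over block $b$ is at most $2q_0\sigma$.

If $x$ is not exceptional, add (3) at $t$ to $\lambda$ times its average over block $b-1$, and sum over the copies. This gives

$$F_x(t)\le WF(t)(x)-c_0\lambda\bigl(\delta_x(t)+\bar\delta_x\bigr)+R_x(t).$$

By (8) and $\bar S\le M$, the subtracted term is at least $\kappa\bigl(WF(t)(x)-(1+\lambda)M\bigr)$. Hence

$$F_x(t)\le(1-\kappa)WF(t)(x)+\kappa(1+\lambda)M+R_x(t).$$

If $x$ is exceptional, then $S_x(t)\le1$ by (iii), so $F_x(t)\le(1+\lambda)M$.

Therefore the excess $Q_x(t)=\max\{F_x(t)-(1+\lambda)M,\,0\}$ satisfies

$$Q_x(t)\le(1-\kappa)WQ(t)(x)+R_x(t)$$

for every $x$. Average this over block $b$ and take the maximum over $x$. It follows that every block average of $Q_x$ is at most $2q_0\sigma/\kappa$.

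It remains to use the gap above 1. If $S_x(t)>1$, then $S_x(t)\ge1+\gamma$. Since $(1+\lambda)M\le1+3\gamma/4$, this forces $Q_x(t)\ge\gamma/4$. As $S_x(t)\le q_0$, we have in all cases

$$S_x(t)\le1+4q_0Q_x(t)/\gamma.$$

The average of $S_x$ over block $b$ is thus at most $1+8q_0^2\sigma/(\gamma\kappa)$. This is at most $M$ for small $\varepsilon$, because $\sigma/\kappa\le C\varepsilon^{1/3}\ell^2$. The induction proves (7).

If $x$ were non-cooperative throughout a block in some $q_0$ copies, the corresponding sum would satisfy $S_x(t)\ge q_0g_{\min}\ge2>M$ throughout that block, contrary to (7). So this happens in fewer than $q_0$ of the $q$ copies. All copies have the same law. Hence the probability that $x$ is non-cooperative throughout block $b$ is at most $q_0/q\le q_0\varepsilon$. Letting $b\to\infty$ gives (4) for the stationary process. ■

The next proposition shows that the hypotheses on the game and on the number of groups, and the order of the bound, cannot be improved in general.

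**Proposition 2** *Consider any connected network with $k\ge2$ groups.*

*(a) If the game has no cooperative profile, the probability under $\mu_\varepsilon$ that some group plays an efficient profile tends to zero as $\varepsilon\to0$.*

*(b) If $k\le d\le n$, there is a symmetric $n$-player game of depth $d$, with a unique efficient profile that is also fair, whose limit distribution gives positive probability to a state in which all groups are inefficient. If $k<d$, this probability is one.*

*(c) If the game has a unique cooperative profile, the left side of (1) is at least $p\varepsilon/2$.*

**Proof.** We use the following result of Young (1993, Theorem 4). The limit distribution exists, and its support consists of those recurrent classes of the process with $\varepsilon=0$ that are roots of cheapest spanning trees. Such a tree has the recurrent classes as vertices and is directed toward its root. The cost of an edge is the least number of trembles needed for the corresponding transition.

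A state in which all players earn the same payoff is absorbing when $\varepsilon=0$. I show that some such state can be reached from every state, so that there are no other recurrent classes.

Fix an efficient profile $a^*$, chosen to be fair if possible. Let groups at $a^*$ stay there, and let all other active groups make repairs, with $a^*$ in place of $a^c$. After finitely many periods every group is inactive or plays $a^*$. Then $w\ge Ww$ at every group, so $w$ is constant by connectedness. If no group is active, all payoffs are equal.

Otherwise some group is active at $a^*$. Then $a^*$ is unfair, no cooperative profile exists, and $w=w^*$ in every group. So every group is active and plays $a^*$. Now let all groups make identical repairs for as long as their common profile is unfair. This is possible because each aspiration equals the group's own average payoff. The sequence ends at a common fair profile, as required.

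Part (a) follows, since every group plays a fair profile in every recurrent state.

For (b), let $A=\{0,1\}$, and let $j$ be the number of players in a group who choose 1. Payoffs are as follows.

| | $j<d$ | $d\le j<n$ | $j=n$ |
|---|---|---|---|
| action 0 | $0$ | $2$ | |
| action 1 | $-1$ | $1$ | $3$ |

The fair profiles are $j=0$ and $j=n$, the latter is the only efficient profile, and the depth is $d$. Let $s^0$ and $s^1$ be the two absorbing states, in which everyone plays 0 and 1 respectively.

From $s^1$, one tremble in each group makes all remaining users of action 1 unsatisfied. So $s^0$ can be reached with $k$ trembles. From $s^0$, as long as fewer than $d$ trembles have occurred, all aspirations are at most 0, and all players who have not trembled remain satisfied with action 0. So reaching $s^1$ takes at least $d$ trembles. Young's theorem gives (b).

For (c), let $h$ be the left side of (1). A cooperating group stops cooperating with probability at least $p\varepsilon$. Stationarity gives $h\ge(1-h)p\varepsilon$, and hence $h\ge p\varepsilon/2$. ■

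The threshold also appears in a standard market game. Let $n$ firms choose from a finite grid of at least two prices, on which industry profit is positive and strictly increasing. The firms with the lowest price share that profit equally. The fair profiles are those with a common price, and the depth is $n$. By Proposition 1, the highest price is selected as $\varepsilon\to0$ on every connected network with $k>n$ markets.

Now suppose that $2\le k<n$, and let $s^0$ be the state in which all firms charge the lowest price. It can be reached from any other absorbing state with one tremble per market. To move from $s^0$ to another absorbing state takes at least $n$ trembles, because firms at the lowest price are satisfied as long as every market has one. Following the radius–coradius argument of Ellison (2000), take a tree rooted at $s\ne s^0$, delete the edge leaving $s^0$, and add the edge from $s$ to $s^0$. This gives a strictly cheaper tree. So with fewer markets than firms per market, the limit distribution puts probability one on the lowest price.
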